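\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ha}{\hat\alpha}

\title[Hamiltonian descent with exploding gradients]{Sharp conditions for almost sure convergence of stochastic Hamiltonian descent with exploding gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Soft-clipped momentum is designed for exploding gradients, but its almost sure convergence theory lets the gradient variance grow only linearly in the objective value. For mini-batches of $(L_0,L_1)$-smooth losses the growth can be quadratic. We determine what happens in this range and beyond. For almost every initial value we obtain the following. a) On every coercive finite sum of $(L_0,L_1)$-smooth losses that are bounded below, the method converges almost surely for decreasing step sizes in $\ell^{3/2}\setminus\ell^1$. The exponent $3/2$ is optimal, so the Robbins--Monro conditions are not sufficient. b) For noise with a moment of order $\nu\in(1,2]$ that grows like a power of the objective, we find the exact range of admissible step sizes $k^{-a}$. c) After an arbitrarily small randomization of the step lengths, no smoothness beyond $C^1$ is needed, and an Osgood condition on the gradient growth is necessary and sufficient for a convergent schedule to exist. The proofs rest on Liouville's theorem, which limits the information that an iterate can hold about the latest mini-batch.
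\end{abstract}

\maketitle

\section{Introduction}
Our subject is the minimization of a coercive, possibly non-convex function $F:\R^d\to\R$ that is accessible only through unbiased estimates $\nabla f(q,\xi)$ of its gradient. We add a constant so that $F\ge1$. The leading example is an empirical risk with a random mini-batch $\xi\subset\{1,\dots,N\}$:
\begin{equation}\label{eq:erm}
F(q)=\frac1N\sum_{i=1}^Nf_i(q),\qquad \nabla f(q,\xi)=\frac1{|\xi|}\sum_{i\in\xi}\nabla f_i(q).
\end{equation}
Williamson and Stillfjord \cite{WS} studied \emph{stochastic Hamiltonian descent},
\begin{equation}\label{eq:shd}
\begin{split}
p_{k+1}&=p_k-\alpha_k\nabla f(q_k,\xi_k)-\alpha_k\gamma\nabla\varphi(p_k),\\
q_{k+1}&=q_k+\alpha_k\nabla\varphi(p_{k+1}).
\end{split}
\end{equation}
For the kinetic energy $\varphi(p)=\sqrt{1+|p|^2}$ this is momentum with soft clipping. They proved almost sure convergence to the stationary set in three settings, under the Robbins--Monro condition $\{\alpha_k\}\in\ell^2\setminus\ell^1$. In each setting the noise $\zeta(q,\xi)=\nabla f(q,\xi)-\nabla F(q)$ satisfies
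\begin{equation}\label{eq:linear}
\E|\zeta(q,\xi)|^2\le CF(q).
\end{equation}
In their third setting this follows from the finite sum structure together with a bound on $\E|\zeta(q,\xi)|$ that is uniform in $q$.

Inequality \eqref{eq:linear} is what mini-batching gives for $L$-smooth losses, where no clipping is needed. For the losses that motivate clipping, the noise explodes along with the gradient. The variance can be of order $F^{3/2}$ in phase retrieval and of order $F^2$ in Poisson regression. This leaves open whether clipping stabilizes the method on such problems. We show that it does, provided that $\ell^2$ is replaced by $\ell^{3/2}$, and that no larger exponent will do.

\subsection{Momentum, phase space volume and information}
Let $H(p,q)=F(q)+\varphi(p)$ and $\zeta_k=\zeta(q_k,\xi_k)$. In one step the noise adds an expected energy of at most $\alpha_kB_k$, where
\[
B_k=-\E\big[\langle\zeta_k,\nabla\varphi(p_{k+1})\rangle\,\big|\,p_k,q_k\big].
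\]
This is the correlation between the noise and the direction that it has just influenced. The usual estimate bounds $B_k$ by $\alpha_k$ times the variance. When the variance is of order $F^2$, this gives an energy gain of $\alpha_k^2H^2$ per step, which does not exclude blow-up.

We estimate $B_k$ differently. Apart from friction, a step of \eqref{eq:shd} consists of two shears of phase space, and shears preserve volume however rough $F$ is. If the initial value has a density, the entropy of the state therefore increases by exactly the information that the new state holds about $\xi_k$. Friction removes only $O(\alpha_k)$ entropy per step, and the bounded speed prevents the entropy from growing faster than that. Hence this information is $O(\alpha_k)$ on average. It follows that $B_k/F(q_k)$ is $O(\sqrt{\alpha_k})$ on average, and $\log H$ gains at most a multiple of $\sum_k\alpha_k^{3/2}$.

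This bound is attained. On a suitable landscape the method acts as a heat engine, which takes in energy where the noise is strong, discards entropy through friction, and climbs forever.

\section{Contributions}
The convergence statements below hold almost surely, for Lebesgue almost every $(p_0,q_0)$. Boundedness of the iterates is part of the conclusion.
\begin{itemize}
\item For finite sums of $(L_0,L_1)$-smooth losses, \eqref{eq:shd} converges with no assumption on the size of the noise. Step sizes $k^{-a}$ work for $2/3<a\le1$. For every $a<2/3$ the method can diverge on an average of two losses in one variable.
\item Suppose that $(\E|\zeta|^\nu)^{1/\nu}\le\sigma F^r$ with $1<\nu\le2$ and $r\ge1/\nu$. Soft clipping with step sizes $k^{-a}$, $0<a\le1$, converges on all such $(L_0,L_1)$-smooth problems if and only if
\begin{equation}\label{eq:region}
r\le1\qquad\text{and}\qquad a>\frac{r\nu}{r\nu+\nu-1}.
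\end{equation}
The bound \eqref{eq:linear} is the corner $\nu=2$, $r=1/2$.
\item If each position step is multiplied by a random factor arbitrarily close to $1$, then $F$ need only be $C^1$. One schedule serves all problems with $(\E|\nabla f|^\nu)^{1/\nu}\le G(F)$ if and only if $\int^\infty dx/G(x)=\infty$.
\end{itemize}
The convergence theorem also covers momentum with exact normalization, signs or orthogonalization.

\section{Outline}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:analysis} gives the assumptions, the theorems and the main lemmas, and Section~\ref{sec:conclusions} lists what remains open. Appendix~\ref{app:analysis} proves convergence and Appendix~\ref{app:divergence} proves divergence. Both use the auxiliary results in Appendix~\ref{app:aux}.

\section{Related works}\label{sec:related}

\subsection{Momentum algorithms}
The standard analysis of normalized momentum \cite{CM} treats the momentum as an estimate of the current gradient. It has been extended to $(L_0,L_1)$-smooth objectives \cite{HYLH}, and to heavy-tailed noise that grows with $|\nabla F|$, using batches chosen according to that growth \cite{LZ}. With momentum parameter $\beta_k$, its error per step is of order $\alpha_k\sqrt{1-\beta_k}+\alpha_k^2/(1-\beta_k)$. This is at least of order $\alpha_k^{4/3}$, and it is not summable in the regime $1-\beta_k=\gamma\alpha_k$ considered here. In that regime, Lai, Lin and Zhang \cite{LLZ} prove convergence of deterministic orthogonalized momentum on nonsmooth problems, assuming bounded iterates.

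Random step lengths as a substitute for smoothness appear in the work of Zhang and Cutkosky \cite{ZC}. They use an exact identity for exponentially distributed factors to obtain rates in expectation for globally Lipschitz objectives. Our factors can be confined to any neighbourhood of $1$, and they act through entropy.

\subsection{Hamiltonian dynamics and entropy}
We take the scheme \eqref{eq:shd}, and the use of convexity of $\varphi$ in its energy estimate, from \cite{WS}. Volume preservation is not used there. Bounding the growth of a moment by the square root of the entropy production goes back to Nash \cite{Nash}, and similar inequalities occur in stochastic thermodynamics \cite{DS}. Bounding a bias by mutual information is an idea of Russo and Zou \cite{RZ}; see also \cite{XR}. Our main counterexample adapts the motor driven by a non-uniform temperature that was described by B\"uttiker \cite{But} and Landauer \cite{Lan}. We do not know of an earlier use of these ideas to decide the stability of a stochastic optimization method.

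\subsection{Almost sure convergence}
For momentum without clipping, see \cite{GPS,BBHS}. The stability theorem of \cite{BBHS} assumes $L$-smoothness, square summable step sizes and $\E|\nabla f|^2\le CF$. For $L$-smooth $F$, the expected smoothness condition of \cite{KR} also reduces to \eqref{eq:linear}. Methods that clip before the momentum update are treated in \cite{ML}. Arbitrary growth can be handled by resetting the algorithm whenever it leaves an expanding ball \cite{Chen}. The methods in this article use no resets or projections.

\subsection{$(L_0,L_1)$-smoothness}
This condition originates in \cite{ZHSJ}. As in \cite{WS}, we take it to mean that
\[
|\nabla F(x)-\nabla F(y)|\le(L_0+L_1|\nabla F(y)|)\,|x-y|\quad\text{whenever }|x-y|\le1/L_1 .
\]
Our first setting uses a weaker, one-sided bound on the curvature in terms of the function value, in the spirit of \cite{VB}. Our second setting has no curvature bound.

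\section{Analysis}\label{sec:analysis}

\subsection{Brief overview}
We first bound the information that the iterates acquire about the random inputs. This controls the two error terms in the evolution of $\log H$, one from the noise and one from the curvature of $F$. It follows that the energy is bounded and the total dissipation is finite, and a pathwise argument gives stationarity.

\subsection{Setting}
We analyze the following extension of \eqref{eq:shd}:
\begin{equation}\label{eq:scheme}
\begin{split}
p_{k+1}&=p_k-\alpha_k\nabla f(q_k,\xi_k)-\alpha_kR(p_k),\\
q_{k+1}&=q_k+\theta_k\alpha_kv(p_{k+1}).
\end{split}
\end{equation}
The $\xi_k$ are identically distributed, and the $\theta_k$ are uniform on $[1-\eta,1+\eta]$ with $0\le\eta\le1/2$. They are independent of each other and of $(p_0,q_0)$. For $\eta=0$ the step lengths are not randomized. We write $|\cdot|$ for the Euclidean norm, $\|X\|_\nu=(\E|X|^\nu)^{1/\nu}$ and $t_k=\sum_{j<k}\alpha_j$. Throughout, $\nu\in(1,2]$.

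\subsubsection{Basic assumptions}
\begin{assumption}\label{ass:F}
The function $F\ge1$ is continuously differentiable and coercive. The map $\nabla f$ is jointly measurable and $\E\nabla f(q,\xi)=\nabla F(q)$.
\end{assumption}

\begin{assumption}\label{ass:method}
We have $\gamma>0$, and the method is of one of two types.
\begin{enumerate}[label=\alph*)]
\item \emph{(Soft clipping)} The function $\varphi\ge0$ is convex and coercive, $v=\nabla\varphi$ is bounded and $\lambda$-Lipschitz, and $R=\gamma\nabla\varphi$. We put $\Lambda=\gamma\lambda$.
\item \emph{(Normalization)} The function $\varphi$ is a norm, $v$ is a Borel selection of its subdifferential, and $R(p)=\gamma p$. We put $\Lambda=\gamma$.
\end{enumerate}
The step sizes are positive, $\sum_k\alpha_k=\infty$ and $\Lambda\sup_k\alpha_k<1$.
\end{assumption}
Let $\Delta=\sup|v|$. Type a) with $\eta=0$ is \eqref{eq:shd}. In type b), the Euclidean, $\ell^1$ and nuclear norms give normalized, sign and orthogonalized momentum. The upper bound on $\alpha_k$ involves no constant of the problem.

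\subsubsection{Setting 1}
Here the curvature is controlled, and $\eta=0$ is allowed.
\begin{assumption}\label{ass:one}
There are $L,\sigma>0$ and $r\in[1/\nu,1]$, with $r=1$ for type b), such that:
\begin{enumerate}[label=\roman*)]
\item $F(q+u)\le F(q)+\langle\nabla F(q),u\rangle+LF(q)|u|^2$ whenever $|u|\le1/L$;
\item $\|\zeta(q,\xi)\|_\nu\le\sigma F(q)^r$;
\item $\{\alpha_k\}$ is non-increasing and belongs to $\ell^s$, where $s=1+\frac{\nu-1}{r\nu}$.
\end{enumerate}
In this setting we put $\ha_k=\alpha_k$.
\end{assumption}
By Lemma~\ref{lem:L0L1}, every $(L_0,L_1)$-smooth $F\ge1$ satisfies i).

\subsubsection{Setting 2}
Here only the size of the gradients is restricted.
\begin{assumption}\label{ass:two}
We have $\eta>0$, and there are $\sigma>0$ and a non-decreasing function $\Gamma:[0,\infty)\to[1,\infty)$ such that:
\begin{enumerate}[label=\roman*)]
\item $\|\nabla f(q,\xi)\|_\nu\le\sigma\,\Gamma(|q|)F(q)$;
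\item $\alpha_k\Gamma(2\Delta t_{k+1})\le\ha_k$ for a non-increasing sequence $\{\ha_k\}\in\ell^s$, where $s=2-1/\nu$.
\end{enumerate}
\end{assumption}
For $\Gamma=1$ and $\nu=2$ this is again the $\ell^{3/2}$ condition. The step sizes $\alpha_0/(k+1)$ satisfy ii) for every polynomial $\Gamma$, so they cover all problems whose stochastic gradients grow polynomially. In both settings $1<s\le\nu$.

\subsection{Outline of proof}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:F} and~\ref{ass:method} hold, together with Assumption~\ref{ass:one} or~\ref{ass:two}. For Lebesgue almost every $(p_0,q_0)\in\R^{2d}$, the iterates of \eqref{eq:scheme} are almost surely bounded and satisfy $\nabla F(q_k)\to0$. If the stationary points of $F$ are isolated, then $q_k$ converges to one of them.
\end{theorem}

Thus it suffices to add an arbitrarily small Gaussian perturbation to the initial value.

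\begin{corollary}[Empirical risk minimization]\label{cor:erm}
In \eqref{eq:erm}, let each $f_i$ be $(L_0,L_1)$-smooth and bounded below, let $F$ be coercive, and let the sampling be unbiased. If Assumption~\ref{ass:method} holds and $\{\alpha_k\}\in\ell^{3/2}$ is non-increasing, then the conclusion of Theorem~\ref{thm:main} holds.
\end{corollary}

The next theorem shows that the exponents are optimal. We say that the method \emph{diverges} on a problem if $F(q_k)\to\infty$ with positive probability, for a set of initial values of positive Lebesgue measure.

\begin{theorem}[Sharpness]\label{thm:sharp}
Consider type a) with $d=1$, $\varphi(p)=\sqrt{1+p^2}$, $\gamma>0$ and $\eta\in[0,1/2]$. In i)--iii), let $\alpha_k=\alpha_0(k+1)^{-a}$ with $0<a\le1$ and $0<\alpha_0<1/\gamma$. In each case the method diverges on a problem that satisfies Assumption~\ref{ass:F} and has the stated properties.
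\begin{enumerate}[label=\roman*)]
\item If $1/\nu\le r\le1$ and $a\le r\nu/(r\nu+\nu-1)$: the derivatives $F'$ and $F''$ are bounded, and $\|\zeta\|_\nu\le\sigma F^r$ for some $\sigma$.
\item If $a<2/3$: $F$ is the average of two coercive $(L_0,L_1)$-smooth losses, one of which is sampled uniformly at each step.
\item If $r>1$: $F$ is $(L_0,L_1)$-smooth, and $\|\zeta\|_\nu\le\sigma F^r$ for some $\sigma$.
\item If $\{\alpha_k\}$ is any positive non-summable sequence, and $G\ge1$ is continuous and non-decreasing with $\int_1^\infty dx/G(x)<\infty$: the gradients are exact and $|F'|\le G(F)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} and parts i) and iii) give the criterion \eqref{eq:region}. Setting 2 and part iv) give the following one.

\begin{corollary}[Osgood criterion]\label{cor:osgood}
Consider type a) with $\varphi(p)=\sqrt{1+|p|^2}$ and $\eta>0$. Let $G\ge1$ be continuous and non-decreasing. Consider all problems, in all dimensions, that satisfy Assumption~\ref{ass:F} and $\|\nabla f(q,\xi)\|_\nu\le G(F(q))$. There is one non-summable sequence of step sizes for which the conclusion of Theorem~\ref{thm:main} holds on all of them if and only if $\int_1^\infty dx/G(x)=\infty$.
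\end{corollary}

We now list the steps in the proof of Theorem~\ref{thm:main}. Its hypotheses are in force in Lemmas~\ref{lem:budget}--\ref{lem:stable}. Write
\[
z_k=(p_k,q_k),\qquad y_k=(p_{k+1},q_k).
\]
By Fubini's theorem we may take $z_0$ uniformly distributed on a unit cube. Let $\mathcal F_k$ be generated by $z_0$ and $(\xi_j,\theta_j)_{j<k}$, and let $\E_k$ be the corresponding conditional expectation. For a stopping time $\tau$, the variable $\tau_k=\min(\tau,k+1)$ is $\mathcal F_k$-measurable. Define the conditional mutual informations
\[
I_k^\tau=I(\xi_k;y_k\mid\tau_k),\qquad J_k^\tau=I(\theta_k;z_{k+1}\mid\tau_k).
\]
Constants $C$ may depend on the problem, the method, the step sizes and the cube, but not on $k$, $n$ or $\tau$.

\begin{lemma}[Information bound]\label{lem:budget}
For every stopping time $\tau$ and every $n\ge1$,
\[
\sum_{k<n}(I_k^\tau+J_k^\tau)\le C\sum_{k<n}\Big(\ha_k+\frac1{k+1}\Big).
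\]
Consequently, $\sum_k\ha_k^{s-1}(I_k^\tau+J_k^\tau)\le C$.
\end{lemma}

The first application concerns the noise.

\begin{lemma}[Summable bias]\label{lem:bias}
The variable $B_k=-\E_k\langle\zeta_k,v(p_{k+1})\rangle$ is non-negative, and $\sum_k\E[\alpha_kB_k/F(q_k)]<\infty$.
\end{lemma}

The second replaces the descent lemma. Let
\[
w(p,q)=\frac{\langle\nabla F(q),v(p)\rangle}{H(p,q)} .
\]

\begin{lemma}[Position step]\label{lem:position}
For every stopping time $\tau$,
\[
\E\Big[\one_{\{\tau>k\}}\Big(\log\frac{H(z_{k+1})}{H(y_k)}-\alpha_kw(y_k)\Big)\Big]\le C\big(\ha_k^s+\ha_k^{s-1}J_k^\tau\big).
\]
\end{lemma}

The term $\alpha_kw(y_k)$ cancels against the momentum step, which gives stability. Define the dissipation rate by $D=\frac\gamma2|\nabla\varphi|^2$ for type a) and $D=\gamma\varphi$ for type b).

\begin{lemma}[Stability]\label{lem:stable}
Almost surely, $\sup_kH(z_k)<\infty$ and $\sum_k\alpha_kD(p_k)<\infty$.
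\end{lemma}

\section{Conclusions}\label{sec:conclusions}
Clipping the momentum raises the admissible variance from order $F$ to order $F^2$, at the price of replacing $\ell^2$ by $\ell^{3/2}$. With slightly randomized step lengths it also removes the need for a curvature bound.

Several questions remain. We do not know whether the exceptional null set of initial values can be removed, so the exact choice $p_0=0$ is not covered. For finite sums of $(L_0,L_1)$-smooth losses the endpoint $a=2/3$ is undecided, although it is settled for the larger class in \eqref{eq:region}. Sharpness is proved for soft clipping and not for type b). Finally, our constants depend on the dimension, and we have not pursued rates.

\appendix

\section{Analysis}\label{app:analysis}
Let $\rho$ bound $|q_0|$ on the initial cube, and put $Q_k=\{|q|\le\rho+\frac32\Delta t_{k+1}\}$. This ball contains $q_k+u\alpha_kv(p_{k+1})$ for all $0\le u\le3/2$. In both settings $\alpha_k\le\ha_k$ and
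\begin{equation}\label{eq:size}
\alpha_k\big(|\nabla F(q)|+\|\zeta(q,\xi)\|_\nu\big)\le C\ha_kF(q),\qquad q\in Q_k .
\end{equation}
In Setting 1 this follows from Lemma~\ref{lem:L0L1} and $F^r\le F$. In Setting 2 it holds because the radius of $Q_k$ is at most $2\Delta t_{k+1}$ for all but finitely many $k$. In particular,
\begin{equation}\label{eq:w}
\alpha_k|w|\le C\ha_k\qquad\text{on }\R^d\times Q_k .
\end{equation}

A step of \eqref{eq:scheme} is the composition of three maps:
\[
(p,q)\mapsto(p-\alpha_kR(p),q),\qquad (p,q)\mapsto(p-\alpha_k\nabla f(q,\xi_k),q),\qquad T_{\theta_k\alpha_k},
\]
where $T_u(p,q)=(p,q+uv(p))$. Since $R$ is $\Lambda$-Lipschitz, the first is a bi-Lipschitz bijection whose Jacobian determinant has modulus at least $(1-\Lambda\alpha_k)^d\ge e^{-C\alpha_k}$ almost everywhere. For fixed $\xi_k$ and $\theta_k$, the other two are bijections that preserve Lebesgue measure, by Fubini's theorem.

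\subsection{The information bound}
\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Write $h$ for differential entropy and $S$ for Shannon entropy, and let $\hat t_n=\sum_{k<n}\ha_k$. By \eqref{eq:size}, $\log F$ increases by at most $C\ha_k$ in step $k$. Hence $F(q_k)\le Ce^{C\hat t_k}$ and
\[
\E|p_{k+1}|\le(1+\Lambda\alpha_k)\E|p_k|+C\ha_ke^{C\hat t_k}.
\]
This gives $\E|z_n|\le Ce^{C\hat t_n}$. The three maps above take bounded densities to bounded densities, with bounds that do not depend on $\xi_k$ or $\theta_k$. All entropies below are therefore finite, and fact (E1) of Appendix~\ref{app:aux} yields
\begin{equation}\label{eq:upper}
h(z_n\mid\tau_n)\le h(z_n)\le C(1+\hat t_n).
\end{equation}

The variable $\xi_k$ is independent of $(z_k,\tau_k)$, and $\theta_k$ is independent of $(y_k,\tau_k)$. By (E2),
\[
h(y_k\mid\xi_k,\tau_k)\ge h(z_k\mid\tau_k)-C\alpha_k,\qquad h(z_{k+1}\mid\theta_k,\tau_k)=h(y_k\mid\tau_k).
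\]
Removing the conditioning on $\xi_k$ adds $I_k^\tau$ to the first left-hand side, and removing that on $\theta_k$ adds $J_k^\tau$ to the second. Thus
\[
h(z_{k+1}\mid\tau_k)\ge h(z_k\mid\tau_k)+I_k^\tau+J_k^\tau-C\alpha_k .
\]
Since $\tau_k$ is a function of $\tau_{k+1}$, (E3) gives
\[
h(z_{k+1}\mid\tau_{k+1})\ge h(z_{k+1}\mid\tau_k)-\big(S(\tau_{k+1})-S(\tau_k)\big).
\]
Also $h(z_0\mid\tau_0)\ge h(z_0)-S(\tau_0)=-S(\tau_0)$. Summing over $k$, we obtain
\[
\sum_{k<n}(I_k^\tau+J_k^\tau)\le h(z_n\mid\tau_n)+Ct_n+S(\tau_n).
\]
The first claim follows from \eqref{eq:upper} and $S(\tau_n)\le\log(n+2)$.

By Abel summation, an inequality between all partial sums of two series is preserved by non-negative, non-increasing weights. Therefore
\[
\sum_k\ha_k^{s-1}(I_k^\tau+J_k^\tau)\le C\sum_k\Big(\ha_k^s+\frac{\ha_k^{s-1}}{k+1}\Big)\le C\sum_k\big(\ha_k^s+(k+1)^{-s}\big)<\infty .\qedhere
\]
\end{proof}

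\subsection{The bias caused by the noise}
\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Write $p_{k+1}=\bar p_k-\alpha_k\zeta_k$, where $\bar p_k$ is $\mathcal F_k$-measurable. Since $\E_k\zeta_k=0$ and $v$ is monotone,
\begin{equation}\label{eq:B}
B_k=\E_k\big\langle-\zeta_k,\,v(\bar p_k-\alpha_k\zeta_k)-v(\bar p_k)\big\rangle\ge0 .
\end{equation}
Let $I_k=I(\xi_k;y_k)$, which is $I_k^\tau$ for $\tau=\infty$. By Lemma~\ref{lem:budget} it suffices to prove that
\begin{equation}\label{eq:goal}
\E[\alpha_kB_k/F(q_k)]\le C\ha_k^s\big(1+I_k/\ha_k\big).
\end{equation}
For $\ell\ge0$, apply Lemma~\ref{lem:decouple} to $\xi_k$, $y_k$ and
\[
\psi\big(\xi,(p,q)\big)=-\alpha_k\langle\zeta(q,\xi),v(p)\rangle\,\one_{\{F(q)>\ell\}}/F(q).
\]
Under the joint law, its mean is $\E[\alpha_kB_k\one_{\{F(q_k)>\ell\}}/F(q_k)]$. Under the product law, its mean is zero. Under both laws $\xi$ is independent of $q$, and $|v|\le\Delta$, so the moment bound on $\zeta$ controls $\|\psi\|_\nu$.

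In Setting 2, and in Setting 1 with $r=1$, take $\ell=0$. Then $\|\psi\|_\nu\le C\ha_k$ by \eqref{eq:size}. The left-hand side of \eqref{eq:goal} is at most $C\ha_kI_k^{1-1/\nu}=C\ha_k^s(I_k/\ha_k)^{1-1/\nu}$, which proves \eqref{eq:goal}.

In Setting 1 with $r<1$, take $\ell=\alpha_k^{1-s}$, so that $\ell^{r\nu}=\alpha_k^{1-\nu}$. Now $\|\psi\|_\nu\le C\alpha_k\ell^{r-1}$, and the event $\{F(q_k)>\ell\}$ contributes at most
\[
C\alpha_k\ell^{r-1}I_k^{1-1/\nu}=C\alpha_k^s(I_k/\alpha_k)^{1-1/\nu}.
\]
The method is of type a), so \eqref{eq:B} also gives
\[
B_k\le\E_k\big[|\zeta_k|\min(2\Delta,\lambda\alpha_k|\zeta_k|)\big]\le C\alpha_k^{\nu-1}F(q_k)^{r\nu}.
\]
As $r\nu\ge1$, the event $\{F(q_k)\le\ell\}$ contributes at most $C\alpha_k^\nu\ell^{r\nu-1}=C\alpha_k^s$. This proves \eqref{eq:goal} in the remaining case.
\end{proof}

\subsection{The position step}
\begin{proof}[Proof of Lemma~\ref{lem:position}]
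The function $w$ is the derivative of $\log H$ along $T_u$. Hence
\begin{equation}\label{eq:ftc}
\log\frac{H(z_{k+1})}{H(y_k)}=\alpha_k\int_0^{\theta_k}w(T_{u\alpha_k}y_k)\,du .
\end{equation}

In Setting 1 the left-hand side is at most $\theta_k\alpha_kw(y_k)+C\alpha_k^2$. If $\frac32\Delta\alpha_k\le1/L$, this follows from Assumption~\ref{ass:one}.i) and $\log x\le x-1$. For the finitely many other $k$ it follows from \eqref{eq:w} and \eqref{eq:ftc}. Since $\theta_k$ has mean $1$ and is independent of $(y_k,\tau_k)$, and since $s\le2$, the claim follows.

In Setting 2, define the measures
\[
\mu_u=\Prob(\tau>k,\ T_{u\alpha_k}y_k\in\cdot\,),\qquad\bar\mu=\Prob(\tau>k,\ z_{k+1}\in\cdot\,),
\]
and let $e(u)=\|\mu_u-\bar\mu\|$, where $\|\cdot\|$ is the $L^1$ norm of the density. Pinsker's inequality, applied conditionally on $\{\tau>k\}=\{\tau_k=k+1\}$, gives
\[
\E\,e(\theta_k)\le\Prob(\tau>k)\sqrt{2I(\theta_k;z_{k+1}\mid\tau>k)}\le\sqrt{2J_k^\tau}.
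\]
The maps $T_u$ form a group, so $\|\mu_{u+u'}-\mu_{u'}\|=\|\mu_u-\mu_0\|$ for all $u,u'$. For $0\le u\le\eta$ we average over $u'\in[1-\eta,1]$ and get
\[
\|\mu_u-\mu_0\|\le\frac1\eta\int_{1-\eta}^1\big(e(u+u')+e(u')\big)\,du'\le4\,\E\,e(\theta_k).
\]
Any $u\in[0,3/2]$ is a sum of at most $\lceil3/(2\eta)\rceil$ numbers in $[0,\eta]$. Thus $\|\mu_u-\mu_0\|\le C\sqrt{J_k^\tau}$ for all such $u$. These measures are carried by $\R^d\times Q_k$. By \eqref{eq:w}, \eqref{eq:ftc} and $\E\theta_k=1$, the expectation in the lemma equals
\[
\alpha_k\,\E\int_0^{\theta_k}\Big(\int w\,d(\mu_u-\mu_0)\Big)du\le C\ha_k\sqrt{J_k^\tau}\le C\big(\ha_k^{3/2}+\ha_k^{1/2}J_k^\tau\big).
\]
This suffices, because $s\le3/2$ in Setting 2.
\end{proof}

\subsection{The iterates are bounded almost surely}
\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $\tilde p_k=p_k-\alpha_kR(p_k)$. Then $\varphi(\tilde p_k)\le\varphi(p_k)-\alpha_kD(p_k)$. For type a) this follows from the Lipschitz continuity of $\nabla\varphi$ and $\Lambda\alpha_k<1$, and for type b) from homogeneity. Convexity gives $\varphi(p_{k+1})-\varphi(\tilde p_k)\le\langle v(p_{k+1}),p_{k+1}-\tilde p_k\rangle$. Therefore
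\[
\log\frac{H(y_k)}{H(z_k)}\le-\alpha_kw(y_k)\frac{H(y_k)}{H(z_k)}-\frac{\alpha_k\langle\zeta_k,v(p_{k+1})\rangle+\alpha_kD(p_k)}{H(z_k)} .
\]
The function $\varphi$ is $\Delta$-Lipschitz and $|R(p)|\le CH(p,q)$. With \eqref{eq:size} this gives $\E_k|H(y_k)/H(z_k)-1|\le C\ha_k$. Using \eqref{eq:w}, $B_k\ge0$ and $H\ge F$, we find
\[
\E_k\Big[\log\frac{H(y_k)}{H(z_k)}+\alpha_kw(y_k)\Big]+\frac{\alpha_kD(p_k)}{H(z_k)}\le\frac{\alpha_kB_k}{F(q_k)}+C\ha_k^2 .
\]
Multiply by $\one_{\{\tau>k\}}$, take expectations, add the inequality of Lemma~\ref{lem:position} and sum over $k<n$. By Lemmas~\ref{lem:budget} and~\ref{lem:bias},
\begin{equation}\label{eq:master}
\E\log H(z_{\min(\tau,n)})+\E\sum_{k<\min(\tau,n)}\frac{\alpha_kD(p_k)}{H(z_k)}\le C .
\end{equation}
Both terms are non-negative, and $C$ does not depend on $\tau$ or $n$.

For $x>1$, take $\tau=\inf\{k:H(z_k)>x\}$. Then \eqref{eq:master} gives $\Prob(\sup_kH(z_k)>x)\le C/\log x$, which proves the first claim. With $\tau=\infty$ it gives $\sum_k\alpha_kD(p_k)/H(z_k)<\infty$ almost surely, and the second claim follows from the first.
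\end{proof}

\subsection{Convergence to a stationary point}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:stable} and coercivity, $\{z_k\}$ is almost surely bounded. Since $s\le\nu$, we have $\sum_k\E_k|\alpha_k\zeta_k|^\nu<\infty$ almost surely, so $\sum_k\alpha_k\zeta_k$ converges by (M1). Fix an outcome with all these properties; constants may now depend on it.

For $T>0$, let $n=n(k,T)$ be the first index with $t_n\ge t_k+T$. As $k\to\infty$,
\[
\max_{k\le j\le n}|p_j-p_k|\le CT+o(1).
\]
Suppose that $|R(p_k)|\ge2c>0$ infinitely often. For a small fixed $T$ we would then have $|R(p_j)|\ge c$ throughout infinitely many such windows. This contradicts $\sum_j\alpha_jD(p_j)<\infty$. Hence $R(p_k)\to0$. Summing the momentum update over a window now gives
\[
|\nabla F(q_k)|\le\frac{|p_n-p_k|}T+\max_{k\le j\le n}|\nabla F(q_j)-\nabla F(q_k)|+o(1).
\]
Recall that $\nabla F$ is uniformly continuous on bounded sets. For type a) we have $v(p_k)\to0$, so the maximum tends to zero for every $T$, and we let $T\to\infty$. For type b) we have $p_k\to0$ and $|q_j-q_k|\le CT+o(1)$, and we let $T\to0$. In both cases $\nabla F(q_k)\to0$.

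Finally, the limit set of a bounded sequence with vanishing increments is connected. It is a single point if the stationary points are isolated.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erm}]
Add constants so that every $f_i\ge1$. By Lemma~\ref{lem:L0L1}, each $f_i$ satisfies Assumption~\ref{ass:one}.i), and hence so does their average. The same lemma gives $|\nabla f_i|\le Cf_i\le CNF$. Thus Assumption~\ref{ass:one} holds with $\nu=2$, $r=1$ and $s=3/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:osgood}]
Necessity is Theorem~\ref{thm:sharp}.iv). Conversely, suppose that $V(x)=\int_1^xdy/G(y)$ is unbounded. Since $|\nabla F|\le G(F)$, the function $V\circ F$ is $1$-Lipschitz. Hence $F(q)\le V^{-1}(2|q|)$ for large $|q|$. Assumption~\ref{ass:two}.i) therefore holds with $\Gamma(x)=G(V^{-1}(2x))$, and only $\sigma$ depends on the problem. Define recursively
\[
\alpha_k=\frac{\min\{1,1/(2\gamma)\}}{(k+1)\,\Gamma(2t_k+2)} .
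\]
Since $\Delta=1$ and $t_{k+1}\le t_k+1$, Assumption~\ref{ass:two}.ii) holds with $\ha_k=1/(k+1)$. If $t_k$ were bounded, then $\alpha_k$ would be at least a positive multiple of $1/(k+1)$, a contradiction. So $\sum_k\alpha_k=\infty$ and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Divergence}\label{app:divergence}
Here $d=1$, $\varphi(p)=\sqrt{1+p^2}$ and $R=\gamma\varphi'$.

\subsection{A ratchet}
The objective will be a rising staircase. The noise acts only near its uphill parts, and the flat parts slope gently forward.

Let $\alpha_k=\alpha_0(k+1)^{-a}$ with $0<a<1$, and put $b=a/(1-a)$. Then $\alpha_kt_k^b$ has a finite positive limit. Let $K=[\frac14,\frac12]+\mathbb Z$ and $K'=[\frac18,\frac58]+\mathbb Z$. Fix smooth $1$-periodic functions $\omega$ and $m$ such that
\[
\omega=-1\text{ outside }K,\qquad\int_0^1\omega>0,\qquad1\le m\le2,\qquad m'=1\text{ on }K',
\]
and let $W=\max|\omega|\ge1$. For $\varepsilon\in[0,1/4]$, $\delta>0$ and $x>0$, define
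\[
u(x)=\frac{x^{1-\varepsilon}}{1-\varepsilon},\qquad\Psi(x)=\frac{x^{1+\varepsilon}}{1+\varepsilon},\qquad M(x)=\Big(\frac{\Psi(x)}\delta\Big)^b .
\]
Let $F\ge1$ be a smooth function with
\begin{equation}\label{eq:stair}
F'(x)=\gamma\delta x^{-\varepsilon}\omega(u(x))\quad(x\ge1),\qquad F'(x)=-1\quad(x\le0).
\end{equation}
Then $F'$ and $F''$ are bounded, $F$ is coercive, and $F(x)/x^{1-\varepsilon}$ has a positive limit as $x\to\infty$.

\begin{lemma}\label{lem:ratchet}
There are $A,\delta>0$ with the following property. Let $F$ be as in \eqref{eq:stair}. Suppose that for all large $x$ the centred noise $\zeta(x,\xi)$ and its variance $\Sigma(x)$ satisfy
\[
|\zeta(x,\xi)|\le\delta M(x),\qquad\one_K(u(x))\le\frac{\Sigma(x)}{A\delta M(x)}\le\one_{K'}(u(x)).
\]
Suppose also that $\zeta(\cdot,\xi)$ equals one fixed continuous function with positive probability. Then the method diverges.
\end{lemma}

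\begin{proof}
\emph{Step 1: a slow variable.} Let $x_k=q_k+p_k/\gamma-\alpha_k\varphi'(p_k)$ and $d_k=x_{k+1}-x_k$. By \eqref{eq:scheme},
\[
d_k=-\frac{\alpha_k}\gamma\big(F'(q_k)+\zeta_k\big)+(\theta_k\alpha_k-\alpha_{k+1})\varphi'(p_{k+1}).
\]
The last term is $O(\alpha_k)$ and has conditional mean $O(\alpha_k/k)$. Call the index $k$ \emph{good} if
\[
x_k>0,\qquad\cosh p_k\le t_k^2,\qquad\tfrac18\delta t_k\le\Psi(x_k)\le(W+2)\delta t_k .
\]
In Steps 1 and 2, $k$ is good and larger than a threshold depending on $\delta$. Constants do not depend on $\delta\in(0,1)$. The terms $o(1)$ tend to zero uniformly as $k\to\infty$ with $\delta$ fixed.

We have $|x_k-q_k|\le C|p_k|=O(\log t_k)$, so $q_k/x_k=1+o(1)$. Consequently $c_1\le\alpha_kM(q_k)\le c_2$, with $c_1,c_2>0$ independent of $A$ and $\delta$. Fix $A=2\gamma^2(2W+1)/c_1$. With $u_k=u(q_k)$,
\begin{align*}
\E_kd_k&=-\alpha_k\delta q_k^{-\varepsilon}\omega(u_k)+O(\alpha_k/k),\\
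\E_kd_k^2&=\alpha_k^2\Sigma(q_k)/\gamma^2+\alpha_k\,o(1).
\end{align*}
Both $d_k$ and $p_{k+1}-p_k$ have modulus at most $C\delta$ and conditional second moment at most $C\delta\alpha_k$. We take $\delta$ so small that $C\delta\le1$.

\emph{Step 2: three drift estimates.} Let $\Phi(x)=\int_0^xy^\varepsilon m(u(y))\,dy$, so that $\Psi\le\Phi\le2\Psi$. The derivatives $\Phi''$ and $\Phi'''$ are bounded on $[1,\infty)$, and $\Phi''(x)-m'(u(x))\to0$ as $x\to\infty$. We expand $\Phi$ to second order at $x_k$ and then replace $x_k$ by $q_k$ in the coefficients. This gives
\begin{multline*}
\frac{\E_k\Phi(x_{k+1})-\Phi(x_k)}{\alpha_k}\ge-\delta\omega(u_k)m(u_k)+\frac{\alpha_k\Sigma(q_k)}{2\gamma^2}m'(u_k)\\
-C\delta|p_k|-C\delta^2-o(1).
\end{multline*}
The first two terms add up to at least $\delta$. Indeed, for $u_k\in K$ their sum is at least $-2W\delta+(2W+1)\delta$. For $u_k\notin K$ we have $\omega=-1$, $m\ge1$ and $\Sigma m'\ge0$. Next,
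\[
\E_kp_{k+1}^2-p_k^2\le\alpha_k\big(-2\gamma p_k\varphi'(p_k)+C\delta(1+|p_k|)\big).
\]
Hence $Y_k=\Phi(x_k)-\sqrt\delta\,p_k^2$ satisfies
\[
\frac{\E_kY_{k+1}-Y_k}{\alpha_k}\ge\delta-C_1\delta|p_k|+2\gamma\sqrt\delta\,p_k\varphi'(p_k)-C\delta^{3/2}-o(1).
\]
If $|p_k|\le1/(4C_1)$, the second term is at least $-\delta/4$. Otherwise $|\varphi'(p_k)|$ is bounded below, and for small $\delta$ the third term outweighs the second. Thus, for small $\delta$,
\begin{equation}\label{eq:d1}
\E_kY_{k+1}\ge Y_k+\tfrac12\delta\alpha_k .
\end{equation}
Since $\Psi'(x)=x^\varepsilon$ and $\Psi''(x)\to0$, we also have
\begin{equation}\label{eq:d2}
\E_k\Psi(x_{k+1})\le\Psi(x_k)+(W+1)\delta\alpha_k .
\end{equation}
Finally, for small $\delta$,
\begin{equation}\label{eq:d3}
\E_k\cosh p_{k+1}-\cosh p_k\le\alpha_k\big(C\delta\cosh p_k-\gamma\varphi'(p_k)\sinh p_k\big)\le\alpha_k ,
\end{equation}
because the bracket is negative for $|p_k|\ge1$. We now fix $\delta$. The increments of $Y_k$ and $\Psi(x_k)$ have conditional variance at most $C\alpha_k(x_k^{2\varepsilon}+p_k^2+1)\le C\alpha_kt_k^{1/2}$.

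\emph{Step 3: all indices are good.} Start at a large index $k_0$ from the non-empty open set $O$ of states with
\[
|p_{k_0}|<1,\qquad x_{k_0}>0,\qquad\delta t_{k_0}<\Psi(x_{k_0})<2\delta t_{k_0}.
\]
Let $\tau$ be the first later index that is not good. By \eqref{eq:d3}, the process $t_k^{-2}\cosh p_k+\sum_{j\ge k}\alpha_jt_j^{-2}$, stopped at $\tau$, is a non-negative supermartingale. Its initial value tends to zero as $k_0\to\infty$. Hence, with probability tending to one, $\cosh p_k\le t_k^2$ for $k_0\le k\le\tau$.

We also have $\sum_{k\ge k_0}\alpha_kt_k^{-3/2}\to0$. By (M2), with probability tending to one, the martingale parts of $Y_k$ and $\Psi(x_k)$ have modulus at most $\delta t_k/4$ for $k_0\le k\le\tau$. For these $k$, \eqref{eq:d1} and \eqref{eq:d2} then give
\begin{gather*}
2\Psi(x_k)\ge Y_k\ge\delta t_{k_0}-1+\tfrac12\delta(t_k-t_{k_0})-\tfrac14\delta t_k\ge\tfrac14\delta t_k,\\
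\Psi(x_k)\le2\delta t_{k_0}+(W+1)\delta(t_k-t_{k_0})+\tfrac14\delta t_k\le(W+2)\delta t_k .
\end{gather*}
Moreover $x_k>0$, since $|d_{k-1}|\le1$. A finite $\tau$ would thus be good, which is impossible. So for large $k_0$ we have $\tau=\infty$ with probability at least $1/2$, and on this event $q_k\to\infty$.

\emph{Step 4: reaching $O$.} With positive probability, each of the first $k_0$ steps uses the fixed continuous noise function. On this event $z_{k_0}$ is a continuous function of $z_0$ and $\theta_0,\dots,\theta_{k_0-1}$. When all $\theta_j=1$, the map $z_0\mapsto z_{k_0}$ is a bijection of $\R^2$, because $\alpha_0\gamma<1$. Hence $z_{k_0}\in O$ with positive probability for all $z_0$ in a non-empty open set.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}[Part i)]
Use Lemma~\ref{lem:ratchet} with $\varepsilon=0$. Let $\xi$ be uniform on $[-1,1]$ and $\pi(x)=A/(\delta M(x))$. For positive $x\in K$ with $\pi(x)\le1/2$, put
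\[
\zeta(x,\xi)=\delta M(x)\operatorname{sign}(\xi)\,\one_{\{|\xi|\le\pi(x)\}},
\]
and put $\zeta=0$ for all other $x$. The noise is centred, and its variance is $A\delta M(x)$ for large $x\in K$. It vanishes identically when $|\xi|>1/2$. So the lemma applies. Furthermore,
\[
\E|\zeta(x,\xi)|^\nu\le A(\delta M(x))^{\nu-1}=O(x^{b(\nu-1)}).
\]
The hypothesis on $a$ says that $b(\nu-1)\le r\nu$. Since $F$ grows linearly, $\|\zeta\|_\nu\le\sigma F^r$ for some $\sigma$.
\end{proof}

\begin{proof}[Part ii)]
Here $b<2$. Choose $\varepsilon\in(0,1/4]$ with $\varepsilon+(1+\varepsilon)b/2<1-\varepsilon$. Let $\chi$ be smooth and supported in $K'$, with $\chi(u+1)=-\chi(u)$, $0\le\chi\le1$ on $[0,1]$, and $\chi=1$ on $[\frac14,\frac12]$. Fix $x_*\ge1$ with $u(x_*)\in\mathbb Z$. Put
\[
g(x)=\chi(u(x))\operatorname{arsinh}\sqrt{A\delta M(x)}\quad(x\ge x_*),\qquad g(x)=0\quad(x<x_*),
\]
and define the two losses
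\[
f_\pm(x)=F(x)\pm\int_0^x\sinh g(y)\,dy .
\]
Their average is $F$, and the noise $\pm\sinh g$ satisfies the hypotheses of Lemma~\ref{lem:ratchet}. It remains to check the two properties of the losses.

Since $g'(x)=O(x^{-\varepsilon}\log x)$ as $x\to\infty$, the derivative $g'$ is bounded. Thus
\[
|f_\pm''|\le C(1+|\sinh g|)\le C_2(1+|f_\pm'|).
\]
By Gr\"onwall's inequality, $f_\pm$ is $(2C_2,2C_2)$-smooth.

The integrals of $\sinh g$ over the successive cells $\{j\le u(x)\le j+1\}$ beyond $x_*$ alternate in sign. Their moduli increase with $j$, because $dx=x^\varepsilon du$ and $M$ is increasing. Hence $|\int_0^x\sinh g|$ is at most twice the modulus for the cell containing $x$. This is $O(x^{\varepsilon+(1+\varepsilon)b/2})=o(F(x))$, so both losses are coercive.
\end{proof}

The last two parts use the following observation. If $p_0\ge1$, $q_0\ge0$ and the first $k$ sampled gradients all equal $-\gamma$, then the momentum does not decrease during these steps, and
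\begin{equation}\label{eq:run}
q_k\ge\tfrac12\varphi'(1)\,t_k\ge t_k/3 .
\end{equation}

\begin{proof}[Part iii)]
Let $F(x)=\cosh(\kappa x)$, which is $(L_0,L_1)$-smooth. Let $\xi$ be uniform on $[0,1]$, and put
\[
\pi=\tfrac12F^{-(r-1)\nu/(\nu-1)},\qquad\nabla f(x,\xi)=-\gamma+\frac{F'(x)+\gamma}{\pi(x)}\,\one_{\{\xi\le\pi(x)\}} .
\]
This estimate is unbiased, and $\|\zeta\|_\nu\le2|F'+\gamma|\,\pi^{1/\nu-1}\le\sigma F^r$. Since $t_k\ge\alpha_0\log(k+1)$, we have $\sum_k\pi(t_k/3)<\infty$ for large $\kappa$. By \eqref{eq:run}, from any $p_0\ge1$ and $q_0\ge0$ all sampled gradients equal $-\gamma$ with probability at least $\prod_k(1-\pi(t_k/3))>0$. On this event $q_k\to\infty$.
\end{proof}

\begin{proof}[Part iv)]
First run the method with the constant gradient $-\gamma$, with $z_0$ uniform on $[1,2]\times[0,1]$. Each $q_k$ has a density, since $q_k-q_0$ is independent of $q_0$. By \eqref{eq:run}, only finitely many indices can have $q_k\le j+1$. For each integer $j\ge2$ we may therefore choose $\ell_j\in(0,1/2)$ such that
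\[
\Prob\big(q_k\in[j,j+\ell_j]\text{ for some }k\big)\le2^{-j}.
\]

Let $V(x)=-\int_x^\infty dy/G(y)$. Choose $1\le c_2<c_3<\cdots$ tending to infinity, with $G(c_2)>\gamma$ and $|V(c_j)|<\ell_j/2$. Define $F(x)=c_2+\gamma(3-x)$ for $x\le2$, and
\[
F(x)=c_{j+1}+\gamma(j+2-x)\qquad\text{on }[j+\ell_j,j+1],\quad j\ge2 .
\]
At both ends of the gap $[j,j+\ell_j]$, the function $V\circ F$ has a value in $(V(c_j),0)$ and a slope of modulus less than $1$. The two values differ by less than $\ell_j/2$. We can thus extend $V\circ F$ across the gap as a $C^1$ function with values in $(V(c_j),0)$ and slope of modulus at most $1$.

The resulting $F$ is $C^1$ and coercive, satisfies $|F'|\le G(F)$, and has slope $-\gamma$ outside the gaps. With probability at least $1/2$ the run above avoids every gap. It is then also the run on $F$, and $F(q_k)\to\infty$. Fubini's theorem gives the required set of initial values.
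\end{proof}

\section{Auxiliary results}\label{app:aux}
We use the following standard facts about entropy, also in conditional form; see \cite{CT}. Here $Z$ is a random vector in $\R^n$ with a bounded density and finite mean.
\begin{enumerate}[label=(E\arabic*)]
\item The entropy $h(Z)$ is finite, and $h(Z)\le n\log\E|Z|+C_n$.
\item If $\Theta$ is a bi-Lipschitz bijection, then $h(\Theta(Z))=h(Z)+\E\log|\det\Theta'(Z)|$. A measure-preserving bijection leaves $h$ unchanged.
\item We have $I(X;Z)=h(Z)-h(Z\mid X)\ge0$. If $X$ is discrete, then $I(X;Z)\le S(X)$.
\item (Pinsker) The $L^1$ distance between the joint law of $(X,Z)$ and the product of its marginals is at most $\sqrt{2I(X;Z)}$.
\end{enumerate}
For martingale differences $X_k$, with $\E_kX_k=0$, we use two results of Chow.
\begin{enumerate}[label=(M\arabic*)]
\item If $1\le\nu\le2$, then $\sum_kX_k$ converges almost surely on $\{\sum_k\E_k|X_k|^\nu<\infty\}$ \cite[Theorem~2.17]{HH}.
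\item If $t_k>0$ is non-decreasing and $c>0$, then \cite{Chow}
\[
\Prob\Big(\sup_{n>k_0}\frac1{t_n}\Big|\sum_{k=k_0}^{n-1}X_k\Big|>c\Big)\le\frac1{c^2}\sum_{k\ge k_0}\frac{\E X_k^2}{t_k^2}.
\]
\end{enumerate}

The next lemma is a version of the bias bounds of \cite{RZ,XR} that needs only one moment.

\begin{lemma}\label{lem:decouple}
Let $P$ be the joint law of $(X,Y)$ and $Q$ the product of its marginals. If $1<\nu\le2$ and the norm of $\psi$ in both $L^\nu(P)$ and $L^\nu(Q)$ is at most $c$, then
\[
\Big|\int\psi\,dP-\int\psi\,dQ\Big|\le2c\,I(X;Y)^{1-1/\nu}.
\]
\end{lemma}
\begin{proof}
Let $\mu=(P+Q)/2$, and write $dP=(1+\phi)\,d\mu$ and $dQ=(1-\phi)\,d\mu$ with $|\phi|\le1$. The exponent conjugate to $\nu$ is at least $2$. By H\"older's inequality, the left-hand side is at most $2c(\int\phi^2d\mu)^{1-1/\nu}$. Since $-\log x\ge1-x$,
\[
I(X;Y)=-2\int\log\sqrt{\frac{1-\phi}{1+\phi}}\,dP\ge2\int\big(1-\sqrt{1-\phi^2}\,\big)\,d\mu\ge\int\phi^2\,d\mu .\qedhere
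\]
\end{proof}

The last lemma adapts a gradient bound used in \cite{WS}.

\begin{lemma}\label{lem:L0L1}
Let $F\ge1$ be differentiable. Assumption~\ref{ass:one}.i) implies $|\nabla F|\le(L+1)F$. If $F$ is $(L_0,L_1)$-smooth, then Assumption~\ref{ass:one}.i) holds for some $L$.
\end{lemma}
\begin{proof}
If $\nabla F(q)\ne0$, take $u=-\nabla F(q)/(L|\nabla F(q)|)$ in Assumption~\ref{ass:one}.i). This gives $0\le F(q)-|\nabla F(q)|/L+F(q)/L$, which is the first claim.

For the second we may assume $L_1>0$. Integration along a segment gives
\[
F(q+u)\le F(q)+\langle\nabla F(q),u\rangle+\tfrac12\big(L_0+L_1|\nabla F(q)|\big)|u|^2,\qquad|u|\le1/L_1 .
\]
Taking $u=-\nabla F(q)/(L_1|\nabla F(q)|)$ shows that $|\nabla F|\le2L_1F+L_0/L_1$. Inserting this bound in the same inequality proves the claim with $L=\max(L_1,L_0+L_1^2)$.
\end{proof}

\end{document}
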